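# How Large Can a Nonmonotone Adaptive Trust-Region Radius Grow? A Threshold between Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive trust-region method of Esmaeili and Kimiaei enlarges its radius only after it has met a large gradient. We determine how far this feedback can go when the objective is convex with Lipschitz gradient, the model matrices are bounded, the steps give Cauchy decrease, and the initial radius is $\|g_0\|$. The gradient norms and the radius are always $O(k)\|g_0\|$. In the plane they stay below a constant multiple of $\|g_0\|$. In dimension three the linear rate is attained, provided that the Lipschitz constant and the bound on the models may exceed certain absolute constants. Under the same proviso, the worst growth factor on strictly convex quadratics in $\mathbf R^n$ is $\exp(\Theta(2^n))$. The upper bounds give lower bounds on the number of iterations for every admissible problem and choice of models. The examples use specially chosen positive definite models, not quasi-Newton updates.

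**Keywords:** unconstrained optimization, trust-region framework, adaptive radius, nonmonotone technique, convex function, worst-case analysis.

**AMS Subject Classification:** 90C25; 90C30; 65K05.

## 1 Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

for a smooth convex function $f$. At an iterate $x_k$, a trust-region method approximately solves

$$\text{minimize } m_k(d)=f_k+g_k^Td+\tfrac12 d^TB_kd\quad\text{subject to }\|d\|\le\Delta, \tag{1.2}$$

where $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $B_k$ is symmetric. The traditional method multiplies the radius by a fixed factor after a good step [1]. Adaptive methods compute it from the gradient instead; see Zhang et al. [13] and Curtis et al. [2].

Esmaeili and Kimiaei [4] combined this idea with the nonmonotone technique of Grippo et al. [6]. Their radius is built from the largest of the recent gradient norms and has no multiplicative expansion. A large gradient therefore permits long steps, and long steps may produce a still larger gradient. Lemma 2 of [4] asserts that $\|g_k\|\le\|g_0\|$ on a set of iterations where the norms do not jump above their recent maximum. This leaves a question open: *how large can the gradient norms, and with them the radius, become in comparison with $\|g_0\|$?*

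The answer governs how fast the method can travel, and we know of no earlier work that gives it. If the gradient is $L$-Lipschitz, the standard estimate is $\|g_k\|^2\le 2L(f_0-\inf f)$, whose right-hand side can be arbitrarily larger than $\|g_0\|^2$. The convex complexity bounds of Grapiglia et al. [5] and Sirotenko [11] count the iterations needed to reach a given accuracy. For inexact gradient descent, Vernimmen and Glineur [12] bound the smallest gradient norm, whereas here the largest one matters. Closest in subject are Rieussec and Bastin, who analyze the asymptotic behaviour of the radius under several rules [9] and show by example that tying it to the gradient can slow a method in a flat region [10].

Put $\Gamma_k=\max_{j\le k}\|g_j\|$. Under the assumptions stated in Section 3, we prove the following.

- In every dimension, $\Gamma_k=O(k)\|g_0\|$ (Theorem 1).
- If $n\le2$, then $\Gamma_k\le C_1\|g_0\|$ for all $k$ (Theorem 2).
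- On a strictly convex quadratic with $p$ distinct eigenvalues, $\Gamma_k\le 2C_2^{\,2^{p-1}-1}\|g_0\|$ (Theorem 3).
- Linear growth over any prescribed number $K$ of iterations occurs on a strongly convex function of three variables, and on a quadratic in $\log_2\log_2K+O(1)$ variables (Theorem 4). These examples use exact subproblem solutions and specially chosen models, and they need the bounds $L$ and $M$ of Section 3 to exceed absolute constants.

The constants $C_1$ and $C_2$ depend only on the bounds in the assumptions and on the parameters of the algorithm. The planar proof counts separated directions. This device is familiar from work on the length of steepest descent curves [3, 7], although the quantity estimated here is different.

Section 2 recalls the algorithm. Section 3 proves the upper bounds, Section 4 constructs the problems that attain them, and Section 5 concludes.

## 2 The Adaptive Radius: Motivation and Structure

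Fix $0<\mu_1\le\mu_2\le\mu_3<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and a memory length $N$. Following [4], let

$$g_{l(k)}=\max_{0\le j\le m(k)}\|g_{k-j}\|,\qquad \hat R_k=\eta_kg_{l(k)}+(1-\eta_k)\|g_k\|,$$

where $0\le m(k)\le\min\{k,N\}$ and $\eta_k\in[0,1]$. Our results hold for every such choice of $m(k)$ and $\eta_k$, so they cover the removing procedure of [4], which shortens the window after a jump. The initial radius is not specified in [4]. We take $\Delta_0=\hat R_0=\|g_0\|$.

**Algorithm 1** (ATRN [4]). For $k=0,1,\dots$:

- **Step 1.** Set $\Delta=\Delta_k$ and compute a trial step $d$ from (1.2). While $r=(f_k-f(x_k+d))/(f_k-m_k(d))<\mu_1$, replace $\Delta$ by $\gamma_1\Delta$ and recompute $d$. Denote the final values by $\bar\Delta_k$, $d_k$ and $r_k$.
- **Step 2.** Set $x_{k+1}=x_k+d_k$.
- **Step 3.** Choose $B_{k+1}$ and set

$$\Delta_{k+1}=\begin{cases}\max\{\gamma_2\hat R_k,\bar\Delta_k\},& \mu_1\le r_k<\mu_2,\\ \hat R_k,&\mu_2\le r_k<\mu_3,\\ \max\{\gamma_3\hat R_k,\bar\Delta_k\},& r_k\ge\mu_3.\end{cases} \tag{2.1}$$

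We omit the stopping test. If $g_k=0$, the point $x_k$ is repeated forever. Since $\|g_k\|\le\hat R_k\le\Gamma_k$, induction gives

$$\gamma_2\|g_k\|\le\Delta_{k+1}\le\gamma_3\Gamma_k,\qquad \|d_k\|\le\gamma_3\Gamma_k. \tag{2.2}$$

Conversely, as long as all trial steps are very successful ($r\ge\mu_3$), we have $\Delta_{k+1}\ge\Gamma_k$. Thus $\Gamma_k$ measures the possible growth of the radius.

A descent method can increase $\Gamma_k$ by moving almost along a level surface toward a place where the surface is steep. However, each step must lower $f$ by an amount of order $\|g_k\|^2$. The steep place must therefore be approached through points with small gradients, and whether this can be repeated depends on the dimension.

## 3 Theoretical Analysis of the Radius

We work under three assumptions.

**(A1)** $f$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbf R^n$.

**(A2)** $\|B_k\|\le M$ for all $k$.

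**(A3)** For some $\beta\in(0,1)$, every trial step $d$ for a radius $\Delta$ satisfies $\|d\|\le\Delta$ and

$$f_k-m_k(d)\ge\beta\|g_k\|\min\{\Delta,\|g_k\|/M\}.$$

Assumptions (A2) and (A3) are the conditions on models and steps used in [4]. Exact solutions of (1.2) and Steihaug–Toint steps satisfy (A3) with $\beta=1/2$ [1]. In this section, constants depend only on $L,M,\beta,\mu_1,\gamma_1,\gamma_2,\gamma_3$.

The radius $\Delta_{k+1}$ is computed from $\hat R_k$, so it may be small compared with $\|g_{k+1}\|$. The first lemma disposes of such iterations.

**Lemma 1.** *Suppose that (A1)–(A3) hold. There are a constant $0<\sigma\le\min\{1/2,1/(2L)\}$ and a subsequence of $\{x_k\}$, starting at $x_0$, with the following properties. Every omitted index $k$ is followed by a retained one, and $\|g_k\|\le2\|g_{k+1}\|$. After renumbering, and with $\Gamma_k$ computed along the subsequence,*

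$$f_k-f_{k+1}\ge\sigma\|g_k\|^2,\qquad \|x_{k+1}-x_k\|\le\gamma\Gamma_k,\qquad \gamma=4\gamma_3. \tag{3.1}$$

*Proof.* If a trial step $d$ is rejected, then

$$(1-\mu_1)\beta\|g_k\|\min\{\|d\|,\|g_k\|/M\}\le f(x_k+d)-m_k(d)\le\tfrac12(L+M)\|d\|^2 .$$

Hence $\|d\|\ge c_1\|g_k\|$, where $c_1=\min\{1/M,\,2(1-\mu_1)\beta/(L+M)\}$. In particular, the loop in Step 1 is finite.

Put $c_2=\min\{\gamma_1c_1,\gamma_2/2,1/(2L)\}$, and retain the index $k$ if $\bar\Delta_k\ge c_2\|g_k\|$. This happens whenever a step is rejected at $x_k$ or $\Delta_k\ge c_2\|g_k\|$, and in particular for $k=0$. At a retained index, (A3) gives $f_k-f_{k+1}\ge\sigma\|g_k\|^2$ with $\sigma=\mu_1\beta c_2$.

If $k$ is omitted, then $\|g_{k+1}-g_k\|\le L\bar\Delta_k\le\|g_k\|/2$. Thus $\|g_k\|\le2\|g_{k+1}\|$ and $\Delta_{k+1}\ge\gamma_2\|g_k\|\ge c_2\|g_{k+1}\|$, so $k+1$ is retained.

Finally, let $k$ be retained. By (2.2), the next retained point is within $2\gamma_3\Gamma_k$ of $x_k$. Moreover, $\Gamma_k$ is at most twice the largest retained gradient norm up to $k$. This proves (3.1). □

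We begin with a bound that does not involve the dimension.

**Theorem 1.** *Suppose that (A1)–(A3) hold. Then, for all $k$,*

$$\Gamma_k\le2(1+\gamma_3Lk)\|g_0\|,\qquad \|x_k-x_0\|\le2\gamma_3k(1+\gamma_3Lk)\|g_0\|.$$

*Proof.* Under (A1), $\|\nabla f(y)-\nabla f(x)\|^2\le2L\big(f(y)-f(x)-\nabla f(x)^T(y-x)\big)$ for all $x,y$ [8, Theorem 2.1.5]. Since $f_j\le f_0$, this yields

$$\|g_j-g_0\|^2\le2L\|g_0\|\,\|x_j-x_0\|. \tag{3.2}$$

By (2.2), $\|x_j-x_0\|\le\gamma_3k\Gamma_k$ for $j\le k$. Choosing $j$ with $\|g_j\|=\Gamma_k$, we obtain $\Gamma_k^2-2\|g_0\|\Gamma_k\le2\gamma_3Lk\|g_0\|\Gamma_k$. Both claims follow. □

In the plane, the growth stops at a constant factor.

**Theorem 2.** *Suppose that (A1)–(A3) hold and $n\le2$. There is a constant $C_1$ such that $\Gamma_k\le C_1\|g_0\|$ for all $k$.*

*Proof.* By Lemma 1, at the cost of a factor 2, it suffices to treat a sequence satisfying (3.1). We may assume $n=2$, by adding a dummy variable if necessary. Put

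$$c=\sigma/\gamma<1,\quad\theta=(c/8)^3,\quad\omega=c\theta^2,\quad\tau=\omega^2/8,\quad\varepsilon=\omega\tau/2.$$

Call an index $K$ a *record* if $\Gamma:=\|g_K\|=\Gamma_K>\|g_0\|/\theta$.

*(i) Each record provides three separated directions.* Let $k_0=K$ and write $w_i=\|g_{k_i}\|$. For $i=0,1$, let $k_{i+1}$ be the last index below $k_i$ at which the gradient norm is less than $w_i/2$.

Suppose that $k_{i+1}$ exists, and put $t=k_i-k_{i+1}\ge1$. From $x_{k_{i+1}}$ to $x_{k_i+1}$, the function drops by at least $\sigma tw_i^2/4$ over a distance of at most $2\gamma\Gamma t$. By convexity,

$$w_{i+1}\ge cw_i^2/(8\Gamma).$$

Since $\|g_0\|<\theta\Gamma<c\Gamma/16$, it follows in turn that $k_1$ exists, $w_1\ge c\Gamma/8$, $k_2$ exists, and $w_2\ge\theta\Gamma$.

All gradient norms with index in $[k_2,K]$ are at least $w_2$. Hence (3.1) gives

$$f_i-f_j\ge\omega\Gamma\|x_i-x_j\|\qquad(k_2\le i\le j\le K). \tag{3.3}$$

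Let $u_i=g_{k_i}/w_i$. For $0\le j<i\le2$, put $y=x_{k_i}-x_{k_j}$ and $F=f_{k_i}-f_{k_j}>0$. Convexity gives $u_i^Ty\ge F/w_i$ and $u_j^Ty\le F/w_j\le F/(2w_i)$. Using (3.3) and $w_i\le\Gamma/2$, we get

$$\|u_i-u_j\|\ge\frac{F}{2w_i\|y\|}\ge\omega. \tag{3.4}$$

*(ii) Records of very different sizes have different triples.* Let $K<K'$ be records with $\Gamma\le\varepsilon\Gamma'$, where primes refer to $K'$. Suppose that $\|u_i-u_i'\|\le\tau$ for $i=0,1,2$. Since $w_2'\ge\theta\Gamma'>\Gamma_K$, we have $k_2'>K$. Put

$$x=x_{k_2},\qquad R=\|x_{K'}-x\|>0,\qquad e=(x_{K'}-x)/R.$$

By convexity, $f(x)-f_{K'}\le\Gamma R\le\varepsilon\Gamma'R$. Convexity at $x_{k_i'}$, and (3.3) for the record $K'$, then give

$$u_i'^{\,T}(x-x_{k_i'})\le\frac{f(x)-f_{k_i'}}{\theta\Gamma'}\le\frac{\varepsilon R}{\omega},\qquad \|x_{k_i'}-x_{K'}\|\le\frac{\varepsilon R}{\omega}.$$

Thus $u_i'^{\,T}e\ge-2\varepsilon/\omega=-\tau$, and so $u_i^Te\ge-2\tau$ for each $i$.

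The case $i=2$ of this bound shows that

$$f(x)-f_{K'}\le g_{k_2}^T(x-x_{K'})\le2\tau\Gamma R.$$

By (3.3) for the record $K$, it follows that $\|x_{k_i}-x\|\le2\tau R/\omega$ for each $i$. Also $u_i^T(x_{K'}-x_{k_i})\le0$, because $f_{K'}\le f_{k_i}$. Therefore $u_i^Te\le2\tau/\omega=\omega/4$.

We have shown that $|u_i^Te|\le\omega/4$ for $i=0,1,2$. In the plane, two of the three unit vectors $u_i$ lie on the same side of the line spanned by $e$. Their components along $e$ differ by at most $\omega/2$, and their components orthogonal to $e$ differ by at most $(\omega/4)^2$. This contradicts (3.4).

*(iii) Counting.* Cover the unit circle by $P=\lceil2\pi/\tau\rceil$ arcs of length at most $\tau$. Start with the first record, and repeatedly pass to the first index whose gradient norm exceeds that of the current record by a factor larger than $1/\varepsilon$. By (ii), this selects at most $P^3$ records.

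By (A1) and (3.1), $\Gamma_{k+1}\le(1+L\gamma)\Gamma_k$. Consequently,

$$\Gamma_k\le\big((1+L\gamma)/\varepsilon\big)^{P^3+1}\|g_0\|\qquad\text{for all }k.\qquad\square$$

For quadratics the growth is bounded in each dimension.

**Theorem 3.** *Suppose that (A1)–(A3) hold and that $f$ is a strictly convex quadratic whose Hessian has $p$ distinct eigenvalues. With $C_2=1+\gamma/\sigma$, we have*

$$\Gamma_k\le2C_2^{\,2^{p-1}-1}\|g_0\|\qquad\text{for all }k.$$

*Proof.* It suffices to prove the bound without the factor 2 for a sequence satisfying (3.1). Let $\lambda_1<\dots<\lambda_p$ be the eigenvalues, and let $g_k^{(j)}$ be the component of $g_k$ in the $j$-th eigenspace. Then

$$f_k-\min f=\sum_{j=1}^p\frac{\|g_k^{(j)}\|^2}{2\lambda_j}.$$

Fix $K$, put $\Gamma=\Gamma_K>0$, and define

$$W_i=\max\Big\{\|g_0\|,\ \max_{k\le K}\big\|g_k^{(1)}+\dots+g_k^{(i)}\big\|\Big\}\le\Gamma .$$

We have $W_p=\Gamma$. Also $W_1=\|g_0\|$, since $\|g_k^{(1)}\|^2\le2\lambda_1(f_0-\min f)\le\|g_0\|^2$.

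For $i<p$, let $U_k=\sum_{j>i}\|g_k^{(j)}\|^2/(2\lambda_j)$. Then

$$\|g_k^{(i+1)}\|^2\le2\lambda_{i+1}U_k\le\|g_k\|^2.$$

The remaining part of $f-\min f$ is a convex function whose gradient at $x_k$ has norm at most $W_i$. It therefore drops by at most $\gamma W_i\Gamma$ in one step, and (3.1) gives

$$U_{k+1}\le(1-2\sigma\lambda_{i+1})U_k+\gamma W_i\Gamma\qquad(k<K).$$

Here $2\sigma\lambda_{i+1}\le1$ and $2\lambda_{i+1}U_0\le\|g_0\|^2\le\gamma W_i\Gamma/\sigma$. By induction, $2\lambda_{i+1}U_k\le\gamma W_i\Gamma/\sigma$ for all $k\le K$. Thus

$$W_{i+1}^2\le W_i^2+\gamma W_i\Gamma/\sigma\le C_2W_i\Gamma .$$

The numbers $b_i=W_i/(C_2\Gamma)$ satisfy $b_{i+1}^2\le b_i$ and $b_p=1/C_2$. Hence $\|g_0\|/(C_2\Gamma)=b_1\ge C_2^{-2^{p-1}}$, which is the claim. □

Together with (2.2), these results limit the speed of every run.

**Corollary 1.** *Suppose that (A1)–(A3) hold, $g_0\ne0$ and $\|x_k-x_0\|\ge D$. Then $2\gamma_3k(1+\gamma_3Lk)\ge D/\|g_0\|$. In the setting of Theorem 2 or Theorem 3,*

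$$k\ge\frac{D}{\gamma_3C\|g_0\|},$$

*where $C$ is the growth factor in that theorem.*

For example, take a planar quadratic with eigenvalues $1$ and $1/\kappa$, and start on the eigenline of $1/\kappa$ through the minimizer. Halving the distance to the minimizer takes $\Omega(\kappa)$ iterations for every choice of models bounded by $M$, including the exact Hessian.

*Remark 1.* Growth at the linear rate needs the terms $\bar\Delta_k$ in (2.1). If they are dropped, Lemma 1 still holds and $\|d_j\|\le\gamma_3g_{l(j-1)}$ for $j\ge1$. For $k\ge2$, we then have

$$\sum_{j<k}\|d_j\|^2\le\gamma_3^2(N+2)\sum_{j\le k-2}\|g_j\|^2\le\frac{5\gamma_3^2(N+2)}{\sigma}(f_0-f_k).$$

Since $f_0-f_k\le\|g_0\|\|x_k-x_0\|$, the Cauchy–Schwarz inequality gives $\|x_k-x_0\|\le5\gamma_3^2(N+2)k\|g_0\|/\sigma$. By (3.2), $\Gamma_k=O\big(\sqrt{(N+2)k}\,\big)\|g_0\|$.

## 4 Worst-Case Test Problems

We now show that the rate in Theorem 1, the restriction $n\le2$ in Theorem 2, and the double exponential in Theorem 3 are all sharp. In this section, (1.2) is solved exactly. The first lemma turns a list of points into a run of the algorithm.

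**Lemma 2.** *Let $x_0,\dots,x_J$ be points and put $d_k=x_{k+1}-x_k$. Suppose that, for some $M'>0$ and all $k<J$,*

$$\|d_k\|<\Gamma_{\max\{k-1,0\}},\qquad \|g_k\|^2<M'(-g_k^Td_k),\qquad 2(f_k-f_{k+1})>-g_k^Td_k. \tag{4.1}$$

*Then Algorithm 1 generates these points for suitable positive definite matrices with $\|B_k\|\le M'+1$. Every trial step is very successful, and $\Delta_{k+1}\ge\Gamma_k$.*

*Proof.* Apply the BFGS formula to the identity with the artificial pair $(d_k,-g_k)$:

$$B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}+\frac{g_kg_k^T}{-g_k^Td_k}. \tag{4.2}$$

This matrix is positive definite, has norm at most $M'+1$, and satisfies $B_kd_k=-g_k$.

Assume inductively that $\Delta_k\ge\Gamma_{\max\{k-1,0\}}$. Then $d_k$ is feasible, so it is the unique solution of (1.2). The predicted reduction is $-g_k^Td_k/2$, whence $r_k>1$. Finally, (2.1) gives $\Delta_{k+1}\ge\max\{\|g_k\|,\Delta_k\}\ge\Gamma_k$. □

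Both examples have the form $f(s,z)=q(z)-s$. Progress in $s$ pays for raising $q$ in a flat direction. The iterates then slide along a level surface of $q$ to a steep point, which enlarges the radius, and the process is repeated on a larger scale.

**Lemma 3.** *Let $q:\mathbf R^{n-1}\to\mathbf R$ be convex and differentiable, with $q(\lambda z)=\lambda^2q(z)$ for $\lambda\ge0$. Let $A\ge2$ and $K\ge1$ be integers. Suppose that there are a curve $\zeta:[0,K]\to\{q=1/2\}$ and a nonincreasing function $w:[0,K]\to(0,A]$ such that $\zeta$ and $v=\nabla q\circ\zeta$ are Lipschitz and*

$$\|\zeta(0)\|\le A,\quad\|v(0)\|\ge1,\quad\|\zeta'\|\le A,\quad\|v'\|\le w,\quad\|v\|^2\le w,\quad\int_0^Kw\le A. \tag{4.3}$$

*The derivative bounds are understood almost everywhere. Then, for $f(s,z)=q(z)-s$, there are points $x_0=0,x_1,\dots,x_J$ with $J>K$ that satisfy (4.1) with $M'=64A^3$. Moreover, $\Gamma_k\ge ck$ and $\|x_k\|\ge ck^2$ for $1\le k\le K$, where $c>0$ depends only on $A$.*

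*Proof.* We have $\|g_0\|=1$. By homogeneity, $v(t)^T\zeta(t)=1$. By (4.3), $\|\zeta(t)\|\le A(1+t)$ and $tw(t)\le A$.

We perform one cycle for each power of two $H=1,2,4,\dots$ not exceeding $K$. A cycle begins and ends with $z=0$, and has three phases. Each step changes both $s$ and $z$ by at most $H/2$, so its length is less than $H$. Each cycle visits, before its last step, a point with gradient norm at least $3H$. These two facts give the first inequality of (4.1).

*Phase 1.* Move $z$ from $0$ to $4H\zeta(H)$ in $32AH$ equal steps, increasing $s$ by $H/2$ each time.

Each step moves $z$ by at most $H/4$ and raises $q$ by less than $16H^2/(32AH)\le H/4$. The directional derivative of $q$ along the step is nonnegative. With convexity, this gives

$$H/4<f_k-f_{k+1}\le-g_k^Td_k\le H/2 .$$

Also $\|g_k\|^2\le1+16H^2w(H)\le17AH$. Hence the last two inequalities of (4.1) hold.

*Phase 2.* Let $h=1/(8A^2)$ and $I=H/h$. For $0\le j\le I$, put $t_j=jh$, $\zeta_j=\zeta(t_j)$ and $v_j=v(t_j)$. Define

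$$\epsilon_j=\frac{w(t_{j-1})}{64A^3},\qquad \rho_I=4H,\qquad\rho_{j-1}=(1-\epsilon_j)\rho_j\qquad(1\le j\le I).$$

Visit the points $z=\rho_j\zeta_j$ for $j=I,I-1,\dots,0$, increasing $s$ by $1/2$ each time.

Since $h\sum_jw(t_{j-1})\le2A$, we have $\sum_j\epsilon_j\le1/4$. Thus $\rho_0\ge3H$, and the last point has gradient norm at least $3H$. Since $(2+t)w(t)\le3A$, the step from $j$ to $j-1$ moves $z$ by at most

$$4H\big(Ah+\epsilon_j\|\zeta_j\|\big)\le4H\Big(\frac1{8A}+\frac3{64A}\Big)\le\frac H2 .$$

The points $\zeta_j$ lie on one level set of $q$, so convexity and (4.3) give

$$0\le1-v_j^T\zeta_{j-1}\le(v_j-v_{j-1})^T(\zeta_j-\zeta_{j-1})\le Ah^2w(t_{j-1})=\epsilon_j .$$

For this step we therefore have

$$-g_k^Td_k=\tfrac12+\rho_j^2-\rho_j\rho_{j-1}v_j^T\zeta_{j-1}\ge\tfrac12+\epsilon_j\rho_j^2,$$

$$2(f_k-f_{k+1})+g_k^Td_k=\tfrac12+\rho_j\rho_{j-1}\big(v_j^T\zeta_{j-1}-1+\epsilon_j\big)>0 .$$

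Together with $\|g_k\|^2\le1+64A^3\epsilon_j\rho_j^2$, these prove the last two inequalities of (4.1).

*Phase 3.* Move $z$ from $\rho_0\zeta_0$ to $0$ in $8A$ equal steps, increasing $s$ by $1/2$ each time.

Each step moves $z$ by at most $H/2$. For the step leaving $z=\lambda\rho_0\zeta_0$, where $0<\lambda\le1$,

$$-g_k^Td_k=\frac12+\frac{\lambda\rho_0^2}{8A},\qquad f_k-f_{k+1}\ge\frac12+\frac{\lambda\rho_0^2}{16A},\qquad\|g_k\|^2\le1+A\lambda^2\rho_0^2 .$$

Again the last two inequalities of (4.1) hold.

A cycle has $32AH+8A^2H+8A\le28A^2H$ steps. Hence all cycles up to $H$ are finished within $56A^2H$ steps, and by then $\Gamma_k\ge3H$ and $s\ge16AH^2$. For $56A^2\le k\le K$, apply this with the largest power of two $H\le k/(56A^2)$. For smaller $k$, use $\Gamma_k\ge1$ and $s\ge k/2$. This gives the stated bounds. The last cycle has $H>K/2$, so $J>K$. □

**Theorem 4.** *There are absolute constants $L_0,M_0,c_0>0$ with the following property. For any parameters of Algorithm 1 and any integer $K\ge1$, there exist a strongly convex $C^\infty$ function with $L_0$-Lipschitz gradient, a nonstationary starting point, and positive definite models with $\|B_k\|\le M_0$, such that the run with exact subproblem solutions satisfies*

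$$\Delta_{k+1}\ge\Gamma_k\ge c_0k\|g_0\|,\qquad\|x_k-x_0\|\ge c_0k^2\|g_0\|\qquad(1\le k\le K).$$

*The function can be chosen in either of the following ways:*

*(a) on $\mathbf R^3$;*

*(b) as a quadratic on $\mathbf R^n$, for any $n\ge3$ with $2^{2^{n-1}-1}\ge K$.*

*Proof.* We first verify (4.3) with $A=42$ in both cases.

(a) On $\mathbf R^2$, let

$$q(z)=\tfrac12\Big((z_1^4+z_2^4)^{1/4}-z_2\Big)^2 .$$

The expression in parentheses is convex and nonnegative, so $q$ is convex. Away from the origin, $q$ is smooth and its Hessian is homogeneous of degree zero. Hence $\nabla q$ is Lipschitz.

For $t\ge0$, put $u=1+t$, $\psi=(u^4-t^4)^{1/4}$ and $\zeta(t)=(\psi,t)$. Then $q(\zeta(t))=1/2$ and

$$v(t)=\big((\psi/u)^3,\ (t/u)^3-1\big).$$

In particular, $\zeta(0)=(1,0)$ and $v(0)=(1,-1)$. We have $u^3\le\psi^4\le4u^3$ and $0\le\psi'=(u^3-t^3)/\psi^3\le3u^{-1/4}$. Consequently,

$$\|\zeta'\|\le\sqrt{10},\qquad\|v\|^2\le8u^{-3/2}+9u^{-2},\qquad\|v'\|\le18u^{-7/4}+3u^{-2}.$$

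Thus (4.3) holds with $w(t)=21(1+t)^{-3/2}$.

(b) Put $a_i=2^{-(2^i+i-3)}$, so that

$$a_1=1,\qquad a_{i+1}\le a_i/8,\qquad a_i^2/a_{i+1}=2^{4-i}.$$

Let $q(z)=\frac12\sum_{i=1}^{n-1}a_i^2z_i^2$, and let $e_i$ be the coordinate vectors. The curve consists of successive arcs, indexed by $i=1,\dots,n-2$. On the $i$-th arc, $\phi$ increases uniformly from $0$ to $\pi/2$ during a time $1/a_{i+1}$, and

$$\zeta=a_i^{-1}\cos\phi\;e_i+a_{i+1}^{-1}\sin\phi\;e_{i+1},\qquad v=a_i\cos\phi\;e_i+a_{i+1}\sin\phi\;e_{i+1}.$$

On this arc, $\|\zeta'\|\le\pi/2$, $\|v\|^2\le a_i^2$ and $\|v'\|\le\frac\pi2a_ia_{i+1}\le a_i^2$. Take $w=a_i^2$ there. Then $\int w\le\sum_{i\ge1}2^{4-i}=16$, and $\zeta(0)=v(0)=e_1$. The total duration is at least $1/a_{n-1}\ge2^{2^{n-1}-1}\ge K$. So (4.3) holds on $[0,K]$.

In both cases, Lemma 3 supplies finitely many points satisfying the strict inequalities (4.1) for $f=q(z)-s$. These inequalities survive sufficiently small changes of the function values and gradients at those points.

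In case (a), convolve $f$ with a smooth probability density supported in a small ball. In both cases, add $\delta\|x\|^2/2$ with a small $\delta\in(0,1)$. The resulting function is smooth and strongly convex, and its gradient has an absolute Lipschitz constant. Lemma 2 now proves the theorem, with $M_0=64\cdot42^3+1$ and $c_0=c/2$. □

Take $K=2^{2^{n-1}-1}$ in part (b) and compare with Theorem 3. For fixed $L\ge L_0$, $M\ge M_0$ and $\beta\le1/2$, the largest possible value of $\sup_k\Gamma_k/\|g_0\|$ on strictly convex quadratics in $\mathbf R^n$ is $\exp(\Theta(2^n))$ as $n\to\infty$.

*Remark 2.* On the quadratic of part (b), exact Hessians keep the iterates on the $s$-axis, with decreasing gradient norms. They therefore give $\|x_k-x_0\|\le\gamma_3k\|g_0\|$. The inexact models (4.2) cover a distance of order $k^2\|g_0\|$ for $k\le K$, which is the largest order that Theorem 1 allows.

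*Remark 3.* Theorems 1 and 2 fail for the traditional update $\Delta_{k+1}=\max\{2\|d_k\|,\Delta_k\}$ after very successful steps. Take $f(s,z)=z^2/2-s$, $x_0=0$, $\Delta_0=1$ and the models (4.2). The steps $d_j=(2^j,0)$, $j<k$, raise the radius to $2^k$. The step $(Z^2,Z)$ with $Z^2=2^{k-1}$ is then feasible and has ratio 1. It produces a gradient norm larger than $2^{(k-1)/2}$, although all the models have norm at most 2.

## 5 Concluding Remarks

For smooth convex objectives, bounded models and Cauchy decrease, the inequality $\|g_k\|\le\|g_0\|$ considered in [4] holds up to a constant in the plane. On strictly convex quadratics it holds up to a factor that is doubly exponential in the number of distinct eigenvalues. Once $L$ and $M$ exceed absolute constants, no factor independent of the objective exists in dimension three, and the sharp bound is linear in the iteration number.

We have not optimized the constants, and both $C_1$ and $M_0$ are large. The upper bounds apply to any quasi-Newton matrices that remain bounded. We do not know whether the limited memory BFGS update used in the experiments of [4] can produce the growth of Theorem 4.
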